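# Coin Flipping in Algorithmica

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical cryptography is widely believed to be impossible in Pessiland, and all the more so in Algorithmica, where $\mathsf{P}=\mathsf{NP}$. Coin flipping is a basic task for which this belief has not been confirmed. Berman, Haitner, and Tentes (STOC'14) showed that a protocol with any constant bias below $1/2$ yields a one-way function, and they asked whether bias $1/2-1/\mathsf{poly}(n)$ suffices.

We give a negative answer relative to an oracle. For every $\epsilon(n)=o(1)$, there is an oracle under which $\mathsf{P}=\mathsf{NP}$ and yet a classical public-coin protocol achieves bias $1/2-\epsilon(n)$ against all polynomial-size adversaries. Hence the theorem of Berman, Haitner, and Tentes is optimal for relativizing proofs, even if its conclusion is weakened to $\mathsf{P}\neq\mathsf{NP}$. The same world separates prediction from control. Universal inductive inference is efficient, but in some game neither player can efficiently beat a uniformly random opponent with probability above $1-\epsilon(n)$.

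The core of the proof is a lower bound for constant-depth circuits against a recursively composed distribution. Each level of the recursion is far too small to fool the circuit on its own. We remove the top gate of the circuit by writing it as a maximization and making the maximized functions gradually more stable under noise.

## 1 Introduction

Among the five worlds of Impagliazzo [Imp95], three have no one-way function (OWF): Algorithmica, Heuristica, and Pessiland. They are regarded as worlds without complexity-based cryptography, since almost every cryptographic task is known to require an OWF [IL89]. Hirahara and Nanashima [HN23] gave an algorithmic account of this phenomenon. Without OWFs, a single algorithm, *universal extrapolation* [IL90], predicts every efficiently generated process on average. It can therefore learn to imitate any efficient party.

Attacking an interactive protocol takes more than imitating a party, because the attacker has to steer the interaction. Hirahara and Nanashima raise this issue in general form by asking whether their learner extends to an efficient universal agent [HN23, Section 4.1]. Optimal planning is too much to hope for, as it contains $\mathsf{PSPACE}$-hard problems. We consider a far more modest goal. In any finite win-or-lose game of perfect information, one of the players has a strategy that always wins.

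*If learning is easy, can at least one of the two players efficiently and almost surely beat a known, efficient opponent?*

This is the question of whether coin flipping [Blu81] requires OWFs. A secure coin-flipping protocol is a game in which each honest strategy keeps some chance of winning against every efficient opponent. No such protocol exists against unbounded opponents.

After a line of work [IL89; MPS10; HO11], Berman, Haitner, and Tentes [BHT18] proved that an OWF is necessary if the honest party keeps a *constant* chance. Their main open question is whether an inverse-polynomial chance suffices. For general protocols in that regime, the only consequence they list is $\mathsf{PSPACE}\not\subseteq\mathsf{BPP}$.

## 2 Our Results

### 2.1 A Secure Protocol When P = NP

In a *coin-flipping protocol*, two polynomial-time parties receive $1^n$ and agree on a bit, which is uniform when both are honest. The protocol is *$\epsilon$-secure* if, for every polynomial-size cheating party and all large $n$, the honest party outputs each of the two values with probability at least $\epsilon(n)$. Equivalently, the bias is at most $1/2-\epsilon(n)$.

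**Theorem 2.1.** *For every positive function $\epsilon(n)=o(1)$, there is an oracle $\mathcal O$ such that $\mathsf{P}^{\mathcal O}=\mathsf{NP}^{\mathcal O}$ and an $\epsilon$-secure coin-flipping protocol exists relative to $\mathcal O$. The honest parties send only uniformly random bits.*

The function $\epsilon$ may vanish arbitrarily slowly. The attack of [BHT18] relativizes and breaks every constant $\epsilon$, so Theorem 2.1 locates the exact boundary.

Beyond that boundary, no relativizing proof derives any hardness in the polynomial hierarchy from coin flipping. This covers proofs that use the code of an inverter to define further functions to invert, as is done for constant-round protocols.

### 2.2 Prediction Without Control

The results of [HN23] relativize, so all of their learners exist relative to $\mathcal O$. The proof of Theorem 2.1 also gives the following.

**Corollary 2.2.** *Relative to the same oracle, there is a game with polynomially many binary moves and a polynomial-time winning condition, in which every polynomial-size strategy, for either player, loses to the uniformly random opponent with probability at least $\epsilon(n)$ for all large $n$.*

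### 2.3 A Lower Bound for Constant-Depth Circuits

Let $L=n^{13}$. A *gadget* is a pair $\Sigma_0,\Sigma_1$ of $N\times N$ covariance matrices, with $N\le 2^{n^{14}}$, that have the same diagonal and differ by at most $2/L$ in each entry.

A gadget defines a random labeling of the leaves of an $N$-ary tree. Each node has a hidden *type* $\tau\in[0,1]$. It draws a Gaussian vector with covariance $\tau\Sigma_1+(1-\tau)\Sigma_0$, and the coordinates of this vector bias the types of its children. Only the leaves are visible. Section 7 has the formal definition.

A *$(D,m)$-record* is a function with at most $m$ output bits, each computed by a circuit of depth $D$ and size at most $2^m$.

**Theorem 2.3.** *For all constants $D,a,c$, every sufficiently large constant $k$, and all large $n$, the following holds for every gadget. Take at most $2^{n^a}$ independent trees of height $k$, and let $\Phi$ be a $(D,n^a)$-record of their leaves. Changing the types of the roots arbitrarily changes the distribution of $\Phi$ by at most $n^{-c}$ in total variation distance.*

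The point is that $L$ is fixed while $a$ is arbitrary. A circuit may therefore be able to determine types exactly through many levels of the tree.

## 3 Proof Techniques

### 3.1 A Game with a Hidden Owner

A child is named by a sequence of alternating moves. Under $\Sigma_b$, the Gaussian value of a child is a random walk that steps only at the moves of player $b$. The two walks differ by a time shift of one move, so their covariances differ by $O(1/L)$.

At a node of type $b$, player $b$ reaches a child of type $b$ with constant probability just by moving at random. In a tree of height $k$, that player thus wins with probability $2^{-O(k)}$ against any opponent.

In our protocol, Bob names a tree and Alice picks a side. To win reliably, she would have to know the type of the root.

### 3.2 Why Fourier Growth Is Not Enough

Gaussian interpolation through $g$ levels bounds a circuit's advantage by roughly $L^{-K}$ times its level-$K$ Fourier weight, where $K=2^g$. The general bound on this weight is $t^K$, where $t$ is a power of the logarithm of the circuit size [Tal17].

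Such bounds are effective when $L\gg t$, as in the work of Raz and Tal [RT19]. Here $L$ is limited by the length of the protocol, while the adversary chooses $t$. So $t\gg L$, and the bound only worsens as $K$ grows.

We show instead that the level-$K$ weight, taken with respect to the types at a suitable height, is $\widetilde O(n^{12K})$ regardless of $t$. The proof is by induction on the depth $D$.

### 3.3 Removing the Top Gate in Stages

We write the top OR gates as one maximization $\arg\max_i(\phi_i(x)+G_i)$, where the $\phi_i$ have lower depth and the $G_i$ are random offsets. We refer to this maximization as a *call*.

Suppose every $\phi_i$ is nearly constant on some region. Then only a few indices can win, so the call has lower depth on that region and cannot detect types there. We reach this situation in constantly many stages, using three ideas.

*Truncation.* A multiscale robust average makes each $\phi_i$ stable under noise on a chosen region at *every* input. It preserves the winner unless the winner is unstable or the noise substantially raises the maximum.

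*Few deep local minima.* A maximum of stable functions rarely sits at a point where noise often raises it. It follows that truncating on a sparse random region rarely changes the winner. On that sparse region we can afford a higher noise rate, which is the progress made in one stage.

*Voting.* To treat a given subtree, we truncate on several regions that contain it and take a vote. By induction, the result cannot detect the type of that subtree. A list-recovery argument shows that the result differs from the original call for only a few groups of subtrees.

## 4 Discussion

### 4.1 Limitations

Theorem 2.1 is an oracle result. It leaves open whether a non-relativizing argument derives OWFs from $1/\mathsf{poly}$-secure coin flipping. The height $k$ in Theorem 2.3 grows very quickly with $D$ and $a$, and we state no explicit superpolynomial security bound.

### 4.2 Future Research Directions

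It would be interesting to find a candidate protocol without an oracle whose security rests on hardness outside the polynomial hierarchy. Another question is whether Theorem 2.3 extends to noiseless recursions, such as Recursive Fourier Sampling [BV97]. Our proof uses independent noise at every node.

## 5 Related Work

OWFs are known to follow from coin flipping with negligible bias [IL89], with constantly many rounds and any nontrivial bias [MPS10], with bias about $0.207$ [HO11], and with any constant bias [BHT18]. A similar obstacle, the cost of recursion over many rounds, appears for zero knowledge with large errors [CHKT26; CLV26]. The reach of inductive inference and the boundary of Pessiland are studied further in [HN25; HN26].

*Quantum* cryptography can exist relative to an oracle with $\mathsf P=\mathsf{NP}$ [KQST23]. Our way of collapsing $\mathsf{NP}$ follows [AIK22; KQST23], whose lower bounds rest on [RT19]. Our protocol is classical.

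The game is inspired by the $k$-fault trees of Zhan, Kimmel, and Hassidim [ZKH12] (see also [JK17]), which have few decisive moves at hidden positions. Their lower bound is against decision trees.

We also borrow Gaussian interpolation, the switching lemma, and the polynomial designs of [NW94]. Repeated clipping to shrinking intervals is used for private mean estimation in [BDKU20].

**Organization.** Section 6 collects standard tools, and Section 7 defines the trees. Sections 8 and 9 prove Theorem 2.3. Section 10 proves Theorem 2.1 and Corollary 2.2.

## 6 Preliminaries

All statements are for sufficiently large $n$. Constants may depend on one another but not on $n$. The notation $\widetilde O$ hides factors $(\log n)^{O(1)}$, and *negligible* means $n^{-\omega(1)}$.

Circuits have AND and OR gates of unbounded fan-in and negations at the inputs. Size counts wires. A circuit of depth $0$ is a literal or a constant.

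We identify an output $y$ with the unit vector $e_y\in\ell_1$, so the expectation of a function is its output distribution. Functions may depend on random *coins*. In that case, expectations over the input are taken with the coins fixed, and $\|\cdot\|$ denotes $\mathbb E_{\text{coins}}\|\cdot\|_1$.

A *$\rho$-random restriction* leaves each variable unset independently with probability $\rho$ and sets the others uniformly.

**Fact 6.1** ([Hås14; Ros19]). *Under a $\rho$-random restriction, a circuit of depth $D\geq1$ and size $2^m$ has decision-tree depth at least $j$ with probability at most $(\rho\cdot O(m)^{D-1})^j$.*

Let $\mathrm{Rel}$ denote the number of variables on which a restricted function depends.

**Lemma 6.2.** *For every $(D,m)$-record there is a rate $\rho=1/(n\cdot O(m)^{D+1})$ with the following property. If each variable is left unset independently with probability at most $\rho$, and the others are set uniformly, then for all constants $j,K$,*
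$$\mathbb E\big[\mathrm{Rel}^K\cdot\mathbf 1\{\mathrm{Rel}>2^{j+2}\}\big]=O(n^{-j}).$$

*Proof.* Setting more variables cannot increase $\mathrm{Rel}$, so assume that every probability equals $\rho$. Compose the record with a uniformly random Boolean function. The result has depth $D+2$ and size $2^{O(m)}$.

Each relevant variable stays relevant with probability at least $1/2$. Hence at least a quarter of them do with probability at least $1/3$. A decision tree of depth $j$ depends on fewer than $2^j$ variables, so Fact 6.1 gives $\Pr[\mathrm{Rel}>2^{j+2}]\le 3n^{-j}$ for every $j$. Summing these bounds proves the lemma. ∎

**Fact 6.3** (Efron–Stein decomposition; see [O'D14]). *A square-integrable function $g$ of $m$ independent variables is an orthogonal sum $\sum_{S\subseteq[m]}g_S$. Here $g_S$ depends only on the variables in $S$, and conditioning on the first $j$ variables gives $\sum_{S\subseteq[j]}g_S$. If the variables are identically distributed and $g$ is symmetric, then $\|g_{[j]}\|_2^2\le \mathrm{Var}(g)/\binom mj$ for $j\geq1$.*

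**Fact 6.4** (Gaussian interpolation; see [Ver18]). *Let $X\sim\mathcal N(0,\tau\Sigma_1+(1-\tau)\Sigma_0)$, and let $H$ be smooth with bounded derivatives. Then $\frac{d}{d\tau}\mathbb E H(X)=\frac12\sum_{\ell,\ell'}(\Sigma_1-\Sigma_0)_{\ell\ell'}\,\mathbb E\,\partial_\ell\partial_{\ell'}H(X)$.*

## 7 Random Trees with Hidden Types

Let $\eta=2^{-14}$ and $\theta=2^{-20}$. Fix a smooth $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\theta]$ and $1$ on $[\theta,\infty)$. For $\xi\in\mathbb R$, define a distribution on types by
$$\kappa_\xi=\eta\,(\mathrm{Unif}[0,1]+\delta_0+\delta_1)+(1-3\eta)\big(\chi(\xi)\delta_1+(1-\chi(\xi))\delta_0\big).$$

A node of type $\tau$ draws $X\sim\mathcal N(0,\tau\Sigma_1+(1-\tau)\Sigma_0)$. Each child $\ell$ then independently draws its type from $\kappa_{X_\ell}$, and we call $X_\ell$ the *parameter* of $\ell$. A leaf is labeled $1$ if its type is $1$, and $0$ otherwise.

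For a tree of a given height, let $\mu_\tau$ be the law of the leaf labels when the root has type $\tau$. It has full support when the height is positive. Put
$$\nu_\xi=\int\mu_\tau\,\kappa_\xi(d\tau),\qquad \Delta=\mu_1-\mu_0.$$

Then $\frac d{d\xi}\nu_\xi=\psi(\xi)\Delta$, where $\psi=(1-3\eta)\chi'$. The diagonals of $\Sigma_0$ and $\Sigma_1$ agree, so Fact 6.4 gives
$$\frac{d\mu_\tau}{d\tau}=\sum_{\ell<\ell'}(\Sigma_1-\Sigma_0)_{\ell\ell'}\;\mathbb E_X\Big[\psi(X_\ell)\psi(X_{\ell'})\;\Delta_\ell\otimes\Delta_{\ell'}\otimes\bigotimes_{\ell''\ne\ell,\ell'}\nu_{X_{\ell''}}\Big].\tag{1}$$
Let $C_0=2\|\psi\|_\infty^2\eta^{-2}$.

**Lemma 7.1.** *Theorem 2.3 holds for $D=0$.*

*Proof.* Fix a set $S$ of leaves, and project all measures onto $S$. Let $y=\sum_\ell\|\Delta_\ell\|_1$, where the sum is over the children of a node. By (1),
$$\|\mu_\tau-\mu_{\tau'}\|_1\le\min\{2,\ (C_0/L)y^2\}\le\sqrt{2C_0/L}\cdot y.$$
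By induction, this is at most $2(2C_0/L)^{k/2}$ times the number of leaves of $S$ below a node of height $k$. Sum over the trees and use $|S|\le n^a$. ∎

A *forest* is a finite set of independent trees of equal height. We write $\mathbb E_\tau$ for the expectation under a vector $\tau$ of root types. For a vector $\xi$ of root parameters and a set $U$ of trees, define
$$\partial_U\Psi(\xi)=\int\Psi\;d\Big(\bigotimes_{\ell\in U}\Delta_\ell\otimes\bigotimes_{\ell\notin U}\nu_{\xi_\ell}\Big).$$

**Lemma 7.2.** *Let $g\geq1$ and $K=2^g$. In a forest of height $k+g$, let $\tau,\tau'$ agree outside a set $V$ of trees, and let $V'$ be the set of height-$k$ subtrees of $V$. Then*
$$\|\mathbb E_\tau\Psi-\mathbb E_{\tau'}\Psi\|\le (C_0/L)^{K-1}\sup_\xi\sum_{U\subseteq V',\,|U|=K}\|\partial_U\Psi(\xi)\|,$$
*where $\xi$ ranges over parameter vectors for the subtrees of height $k$.*

*Proof.* First consider one tree, and let $\pi_\tau$ be the law of its height-$k$ parameters given root type $\tau$. We claim that
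$$\frac d{d\tau}\mathbb E_\tau\Psi=\sum_{|U|=K}\int\partial_U\Psi(\xi)\,\lambda_{\tau,U}(d\xi)$$
for signed measures $\lambda_{\tau,U}$ that do not depend on $\Psi$ and satisfy $|\lambda_{\tau,U}|\le(C_0/L)^{K-1}\pi_\tau$.

For $g=1$, this is (1). For larger $g$, substitute $\Delta=\int_0^1\frac{d\mu_t}{dt}\,dt$ at $\ell$ and $\ell'$ in (1), and apply the claim for $g-1$ to both.

Since $\kappa_{X_\ell}\ge\eta\,\mathrm{Unif}[0,1]$, the measure $\int\pi_t\,dt$ is at most $\eta^{-1}$ times the law of the parameters below $\ell$ given $X_\ell$. Each $U$ arises from at most one pair $\ell<\ell'$. The resulting factor is $(C_0/L)\cdot(C_0/L)^{2(K/2-1)}$, which proves the claim.

For a forest, move linearly from $\tau$ to $\tau'$ and use the product rule. ∎

## 8 Light Calls

Throughout Sections 8 and 9, fix $D\ge1$ and assume Theorem 2.3 for depth $D-1$. We use the following parameters:

- constant heights $k_0<k_1<\cdots$, chosen later;
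- polynomially bounded integers $Q\ge n$ and $B\geq n$, where $B$ is a power of two;
- the set of *scales* $\mathcal S=\{1,2,4,\dots,B\}$;
- a prime $M\in[n^4,2n^4]$.

A *block* is a subtree of height $k_0$. We identify a set of subtrees with the set of blocks below them.

### 8.1 Noise

A *noise* is a random set $Z$ of blocks. It acts on an input $x$ in two ways.

- The *neutral* action $Z\cdot x$ resamples each block of $Z$ from $\mu_0$.
- Given types $\tau_u$ for the blocks, the *faithful* action $Z\circ x$ resamples each $u\in Z$ from $\mu_{\tau_u}$.

For either action, write the content of each block as a function of a uniform point of $\mathbb R/\mathbb Z$. Every input is then represented by a point $\gamma$ of a torus. The noise adds a vector $\zeta$ that is uniform on the coordinates in $Z$ and zero elsewhere. The law of $\zeta$ is symmetric, and a union of independent noises corresponds to a sum.

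A *random class of height $k$* contains each subtree of height $k$ independently with probability $1/M$. For $A\in\mathcal S$, define *test noises* $Z^s_A$ and *smoothing noises* $T^s_A$ recursively.

1. $Z^0_A$ is the set of all blocks.
2. $T^s_A$ is the union, over $A'\in\mathcal S$, of $m_{A'}$ independent copies of $Z^s_{A'}$. The counts are independent, and $m_{A'}$ is uniform in $\{h,\dots,2h\}$ for $h=\lfloor(nA/A')^2\rfloor$.
3. $Z^{s+1}_A=T^s_A\cap R$, where $R$ is an independent random class of height $k_s$.

By induction, every block $u$ satisfies
$$\Pr[u\in Z^s_A]\le A^2n^{-s},\qquad\Pr[u\in T^s_A]\le 2|\mathcal S|n^2A^2n^{-s}\le A^2n^{3-s}.\tag{2}$$

The noises with superscript $s$ are invariant under renaming trees of height $k_s$. Restricting them to a subset of these trees gives the same noises for that subset.

### 8.2 Calls and Their Truncation

**Definition 8.1.** A *call* of length $m$ has at most $2^Q$ indices. Each index $i$ has:

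- a deterministic *potential* $\phi_i(x)\in[0,B]$;
- a $(D-1,m)$-record $r_i$, determined by the coins;
- an *estimate* $\tilde\phi_i(x)$ and a *score* $\hat\phi_i(x)$ in $[0,B]$, both determined by the coins and $r_i(x)$;
- an *offset* $G_i$. The offsets are among the coins and are independent exponential variables of mean $n$.

We require that $|\hat\phi_i-\tilde\phi_i|\le e_0$ always, for a constant $e_0$. For each $x$ and $i$, we also require that $|\tilde\phi_i(x)-\phi_i(x)|\le\widetilde O(1/n)$ except with probability $n^{O(1)}4^{-Q}$.

The *winner* is the first index $i$ maximizing $\hat\phi_i(x)+G_i$, and the *output* is $(i,r_i(x))$.

Let $W$ be a set of subtrees of height $k_s$. The call is *$(s,W)$-light* if, for all $i$, $x$, and $A\in\mathcal S$,
$$\big\|\phi_i((Z^s_A\cap W)\cdot x)-\phi_i(x)\big\|_2\le\widetilde O(A/n),\tag{3}$$
where the norm is taken over the noise.

We make two observations. First, for fixed coins, the output of a call is a $(D+O(1),O(m+Q))$-record. Indeed, whether one index beats another is a function of $2m$ record bits.

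Second, suppose that $k_0$ is large enough in terms of the exponents of $m$, $B$, and the logarithm of the number of blocks. Applying Theorem 2.3 for depth $D-1$ to $r_i$ on the resampled blocks gives the following.

> **(Transfer)** For all $i$, $x$, $Z$, and block types, $\phi_i(Z\cdot x)$ and $\phi_i(Z\circ x)$ can be coupled to differ by $\widetilde O(1/n)$, except with probability $(nB)^{-2}$.

In particular, a light call also satisfies (3) for the faithful action. We always take $k_0$ large enough for Transfer to apply.

We now define the *truncation* $C[s,W]$ of a call $C$. Let $\mathrm{cl}(t;z,A)$ be the point of $[z-A,z+A]$ nearest to $t$. It lies between $t$ and $z$, and it is $1$-Lipschitz in each of them.

Let $A_*$ be the least scale that is at least $8(e_0+2)$. For each potential $\phi$ of $C$, put $p_{2B}=0$ and
$$p_A(x)=\mathbb E\;\mathrm{cl}\big(\phi((T^s_A\cap W)\cdot x);\ p_{2A}(x),\ A\big)\qquad(A=B,B/2,\dots,A_*).\tag{4}$$
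The truncated call has the same indices and offsets as $C$. Its other components are as follows.

- The potential is $p_{A_*}$.
- The estimate $\tilde p$ follows recursion (4) with $\tilde\phi$ in place of $\phi$. Each expectation is replaced by an average over $n^2B^2Q$ samples. These samples are new coins, drawn on the whole forest and then restricted to $W$.
- The score is $\mathrm{cl}(\hat\phi(x);\tilde p(x),A_*/2)$.
- The record consists of the old record at $x$ and at all the sampled points.

**Lemma 8.2.** *$C[s,W]$ is an $(s,W)$-light call of length $\widetilde O(mn^2B^2Q)$. If $C$ is $(s',W')$-light, then so is $C[s,W]$.*

*Proof.* A sampled point is $x$ with some leaves replaced by constants, so the new record has depth $D-1$. By Hoeffding's inequality and the Lipschitz property, each scale adds $\widetilde O(1/n)$ to the error of the estimate, except with probability $n^{O(1)}4^{-Q}$. The score is within the constant $A_*/2$ of the estimate. Thus $C[s,W]$ is a call.

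Fix $x$ and let $x'$ be a noisy copy of it. For a scale $A$, put $z=p_{2A}(x)$, $g=\mathrm{cl}(\phi;z,A)-z$, and $H_A(y)=\mathbb E\,g((T^s_A\cap W)\cdot y)$. Then $|g|\le A$, and
$$|p_A(x')-p_A(x)|\le|p_{2A}(x')-p_{2A}(x)|+|H_A(x')-H_A(x)|.$$
There are $O(\log n)$ scales, so it suffices to bound $\|H_A(x')-H_A(x)\|_2$ for each of them.

Suppose that $x'=(Z^s_{A'}\cap W)\cdot x$. Let $H^{(j)}$ be $H_A$ conditioned on $m_{A'}=j$. In the torus representation, $H^{(j)}(x')$ is the expectation of a symmetric function of $j+1$ noises, conditioned on the first one. Its mean is $H^{(j+1)}(x)$, and its variance is at most $A^2/(j+1)$ by Fact 6.3.

When we average over $j\in\{h,\dots,2h\}$, the differences of the means telescope. Therefore
$$\|H_A(x')-H_A(x)\|_2\le\frac A{\sqrt{h+1}}+\frac{2A}{h+1}\le\frac{3A'}n,$$
which proves $(s,W)$-lightness.

For the last assertion, let $\zeta'$ represent a test noise for $(s',W')$, and let $\zeta$ represent the smoothing noise. Then
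$$|H_A(\gamma+\zeta')-H_A(\gamma)|\le\mathbb E_\zeta|\phi(\gamma+\zeta+\zeta')-\phi(\gamma+\zeta)|.$$
Apply (3) at the point $\gamma+\zeta$. ∎

Next we give a condition under which truncation preserves the winner. Fix the block types, an input $x$, and the coins of $C$. Let $i^*$ be the winner, and put $F=\max_i(\phi_i+G_i)$. We call $(s,W)$ *safe* if, for every scale $A$, the point $y=(T^s_A\cap W)\circ x$ satisfies
$$\Pr[\phi_{i^*}(y)<\phi_{i^*}(x)-A/10]\le\tfrac1{10}\quad\text{and}\quad\Pr[F(y)>F(x)+A/10]\le\tfrac1{10}.$$

**Lemma 8.3.** *For every $x$, the probability that $(s,W)$ is safe and yet $C[s,W]$ and $C$ have different winners is negligible.*

*Proof.* We begin with a property of recursion (4). Let $z\ge0$, and suppose that at every scale $A$ the noisy value of $\phi$ exceeds $z+A/8$ with probability at most $1/8$. If $p_{2A}(x)\le z+A$, then the lower clipping level is at most $z$ and the upper one is at most $z+2A$. Hence
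$$p_A(x)\le z+A/8+2A/8=z+3A/8.$$
By induction, $p_{A_*}(x)\le z+3A_*/8$. The symmetric statement for lower tails holds when $z\le B$.

Assume safety. Assume also that all old and new estimates at $x$ are accurate, which fails with probability at most $n^{O(1)}2^{-Q}$. By Transfer, the lower-tail statement applies to $\phi_{i^*}$ with $z=\phi_{i^*}(x)$. Likewise, the upper-tail statement applies to every $\phi_i$ with $z=F(x)-G_i$.

The upper clipping level for the new score of $i^*$ is at least $\phi_{i^*}(x)+A_*/8-o(1)$. This exceeds $\hat\phi_{i^*}(x)$, so the score of $i^*$ does not decrease.

If the score of some $i$ increases, then it equals its lower clipping level. Its sum with $G_i$ is then at most $F(x)-A_*/8+o(1)$. This is less than the old winning value, which is at least $F(x)-e_0-o(1)$. ∎

### 8.3 Random Classes Are Safe

**Lemma 8.4** (few deep local minima). *Let $\zeta$ be a symmetric random element of a torus, and suppose that $\|\phi_i(\gamma+\zeta)-\phi_i(\gamma)\|_2\le\vartheta A$ for all $i$ and $\gamma$. Let $F=\max_i(\phi_i+G_i)$ for fixed numbers $G_i$. If $\alpha\le1$ and $\vartheta=o(\alpha)$, then for uniform $\gamma$ and every constant $K$,*
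$$\Pr_\gamma\Big[\Pr_\zeta[F(\gamma+\zeta)\ge F(\gamma)+A]\ge\alpha\Big]=O\big((\vartheta/\alpha)^K\big).$$

*Proof.* Let $\zeta_1,\zeta_2,\dots$ be independent copies of $\zeta$, and put $\zeta_S=\sum_{t\in S}\zeta_t$. Define the mixed difference
$$\mathsf D_S\phi(\gamma)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\phi(\gamma+\zeta_{S'}).$$

*Step 1: mixed differences are rarely large.* We show that for every $\phi=\phi_i$, every $\gamma$, and all constants $j\geq1$ and $\delta\in(0,1)$,
$$\Pr\big[|\mathsf D_{[j]}\phi(\gamma)|\ge\delta A\big]=O(\vartheta^j).\tag{5}$$

Let $m=\lfloor\delta2^{-j-1}/\vartheta\rfloor$. Let $\zeta'_1,\dots,\zeta'_m$ be independent, each equal to $0$ or to a copy of $\zeta$ with probability $1/2$. Put
$$g=\phi\Big(\gamma+\sum_t\zeta'_t\Big),\qquad\bar\phi(\cdot)=\mathbb E\,\phi\Big(\cdot+\sum_{t>j}\zeta'_t\Big).$$
The triangle inequality gives $\mathrm{Var}(g)\le A^2$ and $\|\bar\phi-\phi\|_\infty\le\delta2^{-j-1}A$. So the event in (5) implies $|\mathsf D_{[j]}\bar\phi(\gamma)|\ge\delta A/2$.

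Now $\mathsf D_{[j]}\bar\phi(\gamma)$ is the alternating sum of $\mathbb E[g\mid\zeta'_1,\dots,\zeta'_j]$ over the choices $\zeta'_t\in\{0,\zeta_t\}$. Only the component $g_{[j]}$ survives in this sum. Its second moment is therefore at most $4^j\|g_{[j]}\|_2^2\le4^jA^2/\binom mj$, and Markov's inequality gives (5).

*Step 2: the far corner of a cube is rarely a deep minimum.* Let $E_K(\gamma)$ be the event that
$$F(\gamma+\zeta_{[K]})\le F(\gamma+\zeta_S)-A/2\quad\text{for all }S\subsetneq[K].$$
We show by induction on $K$ that $\Pr[E_K(\gamma)]=O(\vartheta^K)$ for every $\gamma$. The case $K=0$ is trivial.

Let $i$ attain the maximum at $\gamma$. On $E_K(\gamma)$,
$$\sum_{S\ne\emptyset}\mathsf D_S\phi_i(\gamma)=\phi_i(\gamma+\zeta_{[K]})-\phi_i(\gamma)\le-A/2.$$
Hence some nonempty $S$ has $|\mathsf D_S\phi_i(\gamma)|\ge2^{-K-1}A$. This event depends only on the noises in $S$, and by (5) it has probability $O(\vartheta^{|S|})$. The remaining noises must satisfy $E_{K-|S|}(\gamma+\zeta_S)$. Summing over $S$ completes the induction.

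*Step 3: bad points produce deep minima.* Call $\gamma$ *bad* if it satisfies the event in the lemma. For bad $\gamma$, with probability at least $\alpha^K$, each of $\zeta_1,\dots,\zeta_K$ raises $F$ by at least $A$. Condition on this event. The noises stay independent, and each has density at most $1/\alpha$ with respect to its original law.

Let $i_t$ attain the maximum at $\gamma+\zeta_t$. Adding any one of the other noises changes $\phi_{i_t}$ by at most $\vartheta A/\alpha=o(A)$ in expectation. So with conditional probability $1-o(1)$,
$$F(\gamma+\zeta_S)\ge F(\gamma)+A/2\quad\text{for all }S\ne\emptyset.$$

This is the event $E_K$ at the point $\gamma+\zeta_{[K]}$ with the noises $-\zeta_t$. For uniform $\gamma$, that substitution preserves the joint law. Step 2 now gives $\Pr[\gamma\text{ is bad}]\cdot\alpha^K/2=O(\vartheta^K)$. ∎

**Lemma 8.5.** *Let $s\ge1$ and let $C$ be $(s,W)$-light. Fix any block types and draw $x$ accordingly. Except with negligible probability over $x$ and the coins, a random class $R$ of height $k_{s-1}$ makes $(s-1,W\cap R)$ unsafe with probability $\widetilde O(n^{-1/2})$.*

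*Proof.* For random $R$, the noise $T^{s-1}_A\cap W\cap R$ has the law of $Z^s_A\cap W$. By (3) for the faithful action, the first event in the definition of safety has probability $\widetilde O(n^{-2})$ over $R$ and $y$.

In the faithful torus representation, $x$ corresponds to a uniform point. Apply Lemma 8.4 with amplitude $A/10$, $\vartheta=\widetilde O(1/n)$, and $\alpha=n^{-1/2}$. As $K$ is arbitrary, the second event has probability at most $n^{-1/2}$ for all but a negligible fraction of $x$. Markov's inequality over $R$ and a union bound over the scales finish the proof. ∎

## 9 Proof of the Lower Bound

A *program* is a list of $\widetilde O(1)$ calls, which may share coins. Its output is the list of their outputs. It is *$s$-light on $V$* if each of its calls is $(s,W)$-light for some $W\supseteq V$, where $W$ may depend on the call. It has *exponent* $a$ if $Q$, $B$, the lengths of the calls, and the logarithm of the number of trees are at most $n^a$.

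**Proposition 9.1.** *For all constants $s\ge0$, $a$, and $c$, there are gaps $k_1-k_0,\dots,k_s-k_{s-1}$ such that the following holds for every sufficiently large constant $k_0$. Let $P$ be a program of exponent $a$ on a forest of height $k_s$. If $P$ is $s$-light on $V$ and $\tau,\tau'$ agree outside $V$, then $\|\mathbb E_\tau P-\mathbb E_{\tau'}P\|\le n^{-c}$.*

We prove this by induction on $s$. The constants hidden in $\widetilde O$, and the constant $e_0$, affect only how large $n$ must be.

### 9.1 The Case s = 0

Condition on the input outside $V$, and consider one call. The noise $Z^0_1\cap W$ resamples all of $W\supseteq V$. By (3), each $\phi_i(x)$ is therefore within $o(1)$ of a number $\bar\phi_i$ that does not depend on the input in $V$. Except with negligible probability, the winner has $\bar\phi_i+G_i$ within $2e_0+1$ of the maximum.

If there are more than $n$ indices, let $\Lambda$ consist of the $n$ indices with the largest $\bar\phi_i+G_i$. Condition on $\Lambda$ and on the next largest value $y$. By memorylessness, each member of $\Lambda$ independently exceeds $y+n$ with probability at least $1/e$. So the winner lies in $\Lambda$ except with negligible probability. If there are at most $n$ indices, let $\Lambda$ contain all of them.

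Now fix the coins. Up to negligible error, the output of $P$ is a function of the records $r_i$ with $i\in\Lambda$, taken over all calls. Together these form a record of depth $D-1$ and polynomial length. Theorem 2.3 for depth $D-1$ completes this case.

### 9.2 From Indistinguishability to Small Derivatives

We first describe another way to sample $x\sim\bigotimes_\ell\nu_{\xi_\ell}$. Each tree is *free* with probability $2\eta$. A free tree receives two candidates $x^0_\ell\sim\mu_0$ and $x^1_\ell\sim\mu_1$, and a uniform *selector* bit $w_\ell$ chooses between them. Any other tree draws its type from the remaining part of $\kappa_{\xi_\ell}$.

For a set $H$ of trees, let $\Psi|_H$ be $\Psi$ as a function of the selectors of the free trees in $H$. Put
$$\widehat{\Psi|_H}(U)=\mathbb E_w\Big[\Psi|_H(w)\prod_{\ell\in U}(2w_\ell-1)\Big],$$
and let this be zero unless $U$ consists of free trees of $H$. The coefficient vanishes unless every selector in $U$ is relevant, and its norm is at most $\mathbb E_w\|\Psi|_H(w)\|_1$. Directly from the definitions,
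$$\mathbb E\,\widehat{\Psi|_H}(U)=\eta^{|U|}\,\partial_U\Psi(\xi)\qquad\text{for }U\subseteq H.\tag{6}$$
If instead $H$ contains each tree independently with probability $\rho$, then (6) holds for every $U$ with $(\eta\rho)^{|U|}$ in place of $\eta^{|U|}$.

**Lemma 9.2.** *Assume Proposition 9.1 for $s$. For all constants $a,c,K$, there are gaps such that the following holds for all large $k_0$. Let $P$ have exponent $a$ and be $s$-light on $V$. Let $\Psi$ be a function of its output with $\|\Psi\|_1=O(1)$. Then, for every $\xi$,*
$$\sum_{|U|=K,\;U\cap V\ne\emptyset}\|\partial_U\Psi(\xi)\|\le n^{-c}.$$

*Proof.* Choose $H$ at the rate $\rho$ that Lemma 6.2 gives for the output of $P$, viewed as a function of the selectors. Let $Y$ be the vector of the coefficients $\widehat{\Psi|_H}(U)$ for the sets $U$ in the sum. By (6), it suffices to make $\|\mathbb EY\|$ smaller than a prescribed inverse polynomial.

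We build a program $P'$ from whose output $Y$ can be recovered. Condition on the set $H'$ of free trees in $H$ and on the types of all other trees. Form a new forest in which the two candidates of each $\ell\in H'$ are separate trees, of types $0$ and $1$.

Draw $\lceil\log n\rceil^2$ *primary* and $n^{a+1}$ *secondary* selector vectors for $H'$, all uniformly. The program $P'$ runs every call of $P$, with its original coins, on the input selected by each primary vector. Each record is extended by its values on the inputs selected by the secondary vectors.

A copied call does not read the candidates it did not select, so these can be added to its region $W$. Thus $P'$ is $s$-light on all candidates of $H'\cap V$. Its exponent is at most $2a+2$.

Let $r=2^{j+2}$ for a large constant $j$, and suppose that $P|_H$ depends on at most $r$ selectors. Except with negligible probability, the primary vectors cover every setting of these selectors. They then reveal every index that ever wins. The extended records of these indices, together with the coins, determine the output of $P$ on each secondary vector.

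There are $2^{\widetilde O(n^a)}$ candidate functions of at most $r$ selectors, and two distinct ones differ on at least a $4^{-r}$ fraction of the vectors. Except with negligible probability, $P|_H$ is thus the only such function consistent with the secondary vectors.

Let $Y'$ be the vector computed from the unique consistent function, and let it be zero if there is no unique one. Then $\|Y'\|_1=O(1)$, and Lemma 6.2 gives $\mathbb E\|Y-Y'\|_1=O(n^{-j})$.

Now change the second candidate of every $\ell\in H'\cap V$ to type $0$. By Proposition 9.1 for $P'$, this changes $\mathbb EY'$ by an arbitrarily small inverse polynomial.

After the change, fix $\ell\in H'\cap V$. Swap its two candidates and flip coordinate $\ell$ in all selector vectors. This preserves the joint law and negates $Y'_U$ for every $U\ni\ell$. So after the change, $Y'$ has mean zero over the input and the selector vectors. ∎

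### 9.3 The Inductive Step

Let $s\ge1$. Choose $g$ with $K:=2^g\ge c+14$, and set $k_s-k_{s-1}=g$. From now on we work in the forest of subtrees of height $k_{s-1}$. Let $V'$ be the set of these subtrees below $V$, and fix $\xi$. We will show that
$$\sum_{U\subseteq V',\,|U|=K}\|\partial_UP(\xi)\|\le\widetilde O(M^{3K})=\widetilde O(n^{12K}).\tag{7}$$
By Lemma 7.2, this bounds the advantage of $P$ by $\widetilde O(n^{13-K})\le n^{-c}$, as required.

**Buckets and classes.** Let $d$ be a constant, fixed below. A *bucket* is a polynomial over $\mathbb F_M$ of degree less than $d$. For each step $t=1,\dots,K$, assign to every tree $\ell$ an independent uniform bucket $\beta_t(\ell)$. The *classes of step $t$* are
$$R_t(z,u)=\{\ell:\beta_t(\ell)(z)=u\}\qquad(z,u\in\mathbb F_M).$$
Any $d$ of them with distinct values of $z$ are independent random classes.

For an $(s,W)$-light call $C$, write $C^R=C[s-1,W\cap R]$. By Lemma 8.2, this call is both $(s,W)$-light and $(s-1,W\cap R)$-light. We say that $R$ *disturbs* $C$ if the two calls have different winners. When the output of a truncated call is used in place of the output of $C$, we discard the added part of its record.

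Let $\mathcal C_0$ be the list of calls of $P$. Obtain $\mathcal C_t$ from $\mathcal C_{t-1}$ by adding $C^R$ for every $C\in\mathcal C_{t-1}$ and every class $R$ of step $t$. Let $\Omega$ be the joint output of the $\widetilde O(M^{2K})$ calls in $\mathcal C_K$, and let $\rho$ be its rate from Lemma 6.2. The rate $\rho$ is an inverse polynomial that does not depend on $d$.

**The decomposition.** For buckets $b_1,\dots,b_t$, we define a list $\mathcal L_t$ of $\widetilde O(1)$ calls from $\mathcal C_t$ and a function $\Gamma_t$ of their outputs. Start with $\mathcal L_0=\mathcal C_0$ and $\Gamma_0(y)=e_y$.

At step $t$, let $J=|\mathcal L_{t-1}|\lceil\log n\rceil^2$. This number does not depend on the buckets. Sample the following once for all bucket sequences:

- independent uniform points $z_1,\dots,z_J\in\mathbb F_M$;
- $J$ *control* classes $R_t(z,u)$, with uniformly chosen distinct values $z$ and independent uniform values $u$.

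The *voting* classes of $b_t$ are $R_t(z_j,b_t(z_j))$ for $j\le J$. Each of them contains $\beta_t^{-1}(b_t)$. The list $\mathcal L_t$ consists of $\mathcal L_{t-1}$ and its truncations on all voting and control classes.

Let $y$ be the output of $\mathcal L_{t-1}$. Let $y'$ be the most frequent output of $\mathcal L_{t-1}^R$ over the voting classes $R$, with ties broken in a fixed way. Let $\mathrm{Test}_t=1$ if every call of $\mathcal L_{t-1}$ is disturbed by fewer than $d$ controls, and $\mathrm{Test}_t=0$ otherwise. Define
$$\Psi_t=\Gamma_{t-1}(y'),\qquad\Gamma_t=\mathrm{Test}_t\cdot\big(\Gamma_{t-1}(y)-\Psi_t\big),\qquad\mathcal E_t=(1-\mathrm{Test}_t)\big(\Gamma_{t-1}(y)-\Psi_t\big).$$

All of these have $\ell_1$-norm at most $2^K$. For every sequence of buckets,
$$P=\sum_{t=1}^K\Psi_t+\sum_{t=1}^K\mathcal E_t+\Gamma_K.\tag{8}$$

For each $U=\{\ell_1<\dots<\ell_K\}\subseteq V'$, apply $\partial_U$ to (8) with $b_t=\beta_t(\ell_t)$. We bound the three resulting sums, in expectation over the new random choices.

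**The terms $\mathcal E_t$.** Let $\mathrm{Fail}$ be the event that, for some $t$, a call of $\mathcal C_{t-1}$ is disturbed by at least $d$ controls of step $t$. Any $d$ of these controls are independent random classes, and they are independent of that call. By Lemmas 8.3 and 8.5,
$$\Pr[\mathrm{Fail}]\le\widetilde O(M^{2K}n^{-d/2}).$$
Fix $d$ so large that $\Pr[\mathrm{Fail}]\le\rho^{2K}$ and $KM^{1-d}\le\rho$.

Every $\mathcal E_t$ is a function of $\Omega$ that vanishes outside $\mathrm{Fail}$. Apply (6) with a fresh random set $H$ of rate $\rho$. The total contribution of these terms is at most
$$O(\rho^{-K})\cdot\mathbb E\big[\mathrm{Rel}(\Omega|_H)^K\cdot\mathbf 1_{\mathrm{Fail}}\big]=O(1),$$
by Cauchy–Schwarz and Lemma 6.2.

**The terms $\Psi_t$.** Fix the bucket assignments, the points $z_j$, and the controls. The function $\Psi_t$ uses only calls truncated on voting classes of $b_t$. These calls form a program that is $(s-1)$-light on $V'\cap\beta_t^{-1}(b_t)$, and this set contains $\ell_t$.

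There are at most $KM^{dK}$ choices of $(t,b_1,\dots,b_t)$. Apply Lemma 9.2 for $s-1$ with an error below the inverse of this number. The total contribution is at most $1$.

This application fixes the remaining gaps and a lower bound on $k_0$. There is no circularity, because $K$, $d$, and the exponents of the truncated calls depend on neither.

**The term $\Gamma_K$.** We first show that this term is nonzero for few bucket sequences.

**Claim 9.3.** *Fix the input, the coins, and the bucket assignments. Except with negligible probability over the points $z_j$ and the controls, $\Gamma_K\ne0$ for at most $(2M^3)^K$ sequences $(b_1,\dots,b_K)$.*

*Proof.* A *version* is a sequence $v=(R_1,\dots,R_K)$ in which each $R_t$ is a class of step $t$ or is absent. For $C\in\mathcal C_t$, let $C^{v>t}$ be the result of truncating $C$ on $R_{t+1},\dots,R_K$ in turn, skipping the absent ones.

If $\Gamma_t$ is nonzero on some outputs, then $\Gamma_{t-1}$ is nonzero on $y$ or on $y'$. Moreover, $y'$ is the output for one of the voting classes. Descending from $t=K$, we see that if $\Gamma_K\ne0$, then a *single* version $v$ satisfies
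$$\Gamma_t\big(\text{output of }\mathcal L_t^{v>t}\big)\ne0\qquad\text{for all }t.\tag{9}$$

There are $(M^2+1)^K$ versions. Fix one of them, and fix $b_1,\dots,b_{t-1}$. We show that at most $M$ buckets $b_t$ satisfy (9).

Mark a pair $(z,u)$ if, for $R=R_t(z,u)$ and some $C\in\mathcal L_{t-1}$, the calls $(C^R)^{v>t}$ and $C^{v>t}$ have different winners. The marked set does not depend on the points and controls of step $t$.

Condition (9) requires that the test passes on these outputs and that at least half of the voting classes are marked. By Chernoff bounds, the following two statements fail with negligible probability, even after a union bound over all versions and buckets.

1. If the test passes, then each call marks at most a $1/(32d|\mathcal L_{t-1}|)$ fraction of the pairs. In particular, at most $M^2/(32d)$ pairs are marked.
2. If half of the voting classes of a bucket are marked, then its graph contains at least $M/4$ marked pairs.

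Suppose that the test passes and that $\lambda$ buckets have at least $M/4$ marked pairs each. Two distinct graphs share fewer than $d$ points. Applying Cauchy–Schwarz to the number of these graphs through each marked pair gives
$$(\lambda M/4)^2\le\frac{M^2}{32d}\,(\lambda M+\lambda^2d).$$
Hence $\lambda\le M/d$. The total count is at most $(M^2+1)^KM^K$. ∎

Fix $b_1,\dots,b_K$, and let $H=\bigcup_t\beta_t^{-1}(b_t)$. Every set $U$ assigned to this sequence is contained in $H$. By (6), these sets together contribute at most
$$O(1)\cdot\mathbb E\big[\mathrm{Rel}(\Gamma_K|_H)^K\cdot\mathbf 1\{\Gamma_K\ne0\}\big].\tag{10}$$

Each call in $\mathcal L_K$ depends on the bucket assignments through at most one class per step. Conditioned on those classes, the trees lie in $H$ independently, each with probability at most $KM^{1-d}\le\rho$. So Lemma 6.2 applies to each call separately.

Also, $\mathrm{Rel}(\Gamma_K|_H)$ is at most the sum of $\mathrm{Rel}$ over the $\widetilde O(1)$ calls of $\mathcal L_K$. Taking $j$ large in Lemma 6.2, we bound (10) by
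$$\widetilde O(1)\cdot\Pr[\Gamma_K\ne0]+M^{-dK}.$$
Sum over the $M^{dK}$ bucket sequences and use Claim 9.3. The total is $\widetilde O(M^{3K})$.

This proves (7) and completes the proof of Proposition 9.1. ∎

### 9.4 Proof of Theorem 2.3

The case $D=0$ is Lemma 7.1, so let $D\geq1$. Put $m=n^a$, where we may assume $a\ge1$. After negating some outputs, we can write each bit of $\Phi$ as $\Phi_j=\bigvee_{i\le2^m}C_{j,i}$, with every $C_{j,i}$ of depth $D-1$.

Define a call $C$ with $Q=m^2$ and indices $(i_1,\dots,i_m)$. The record of an index is $(C_{j,i_j}(x))_{j\le m}$. Its potential, estimate, and score all equal $n^2Q$ times the number of ones in the record. Let $B$ be the least power of two that is at least $n^2Qm$.

Except with negligible probability, all offsets are below $n^2Q$. In that case the record of the winner is $\Phi(x)$.

Fix the block types and the coins, and let $\rho$ be the rate from Lemma 6.2 for the output of $C$. Give each block two independent faithful candidates and a uniform selector. Lemma 6.2 then yields
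$$\sum_u\Pr[\text{resampling block }u\text{ changes the output}]\le\mathbb E[\mathrm{Rel}]/\rho=O(1/\rho).$$

Faithful resampling preserves the input distribution. So by (2) and a hybrid argument, the noise $T^s_A$ changes the output with probability $O(B^2n^{3-s}/\rho)$. If the output is unchanged, then so are $F$ and the potential of the winner.

Let $V$ be the whole forest. By Markov's inequality, $(s,V)$ is safe except with probability $n^{-c-1}$, for a constant $s$ that depends only on $D,a,c$. By Lemma 8.3, the output of $C[s,V]$ then determines $\Phi(x)$ except with probability $2n^{-c-1}$, under any root types.

By Lemma 8.2, $C[s,V]$ is $s$-light on $V$, and its exponent depends only on $a$. Proposition 9.1 with error $n^{-c-1}$ now proves the theorem for $k=k_s$. Since $k_0$ can be any sufficiently large constant, so can $k$. ∎

## 10 The Protocol and the Oracle

### 10.1 The Game

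Let $N=2^{4L}$, and name the children of a node by strings of $4L$ bits. Player $1$ chooses the odd positions and player $0$ the even ones.

Take an independent standard Gaussian $g_\sigma$ for each string $\sigma$. For $b\in\{0,1\}$, let $\Sigma_b$ be the covariance of
$$X_\ell=\frac1{\sqrt L}\sum_{\substack{t\le2L\\ t\text{ a move of player }b}}(-1)^{\ell_t}\,g_{\ell_1\cdots\ell_{t-1}}.$$

If $\ell$ and $\ell'$ have the same first half, both covariances equal $1$. If they first differ at a position $t\le2L$, then $L\cdot(\Sigma_b)_{\ell\ell'}$ is the number of moves of player $b$ before $t$, minus one if move $t$ belongs to $b$. So the entries differ by at most $2/L$, and $(\Sigma_0,\Sigma_1)$ is a gadget.

A labeled tree $f$ of height $k$ defines a game with $4Lk$ moves, which player $b$ wins if the final leaf has label $b$. Let $\mathrm{val}_b(f)$ be the winning probability of a uniformly random player $b$ against an optimal, unbounded opponent.

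**Lemma 10.1.** *For every $k\geq0$ and $b\in\{0,1\}$, $\Pr_{f\sim\mu_b}[\mathrm{val}_b(f)<2^{-45k}]\le3\cdot2^{-L}$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. We take $b=1$. For $b=0$, replace $X$ by $-X$.

*The first half.* Along a fixed path, the sum of the $L$ squares $g_\sigma^2$ is chi-squared. The standard tail bound $(ye^{1-y})^{L/2}$, at $y=2^{-8}$ and $y=16$, shows that this sum lies outside $[2^{-8}L,16L]$ with probability at most $2\cdot8^{-L}$. So it lies inside on all $4^L$ paths, except with probability $2\cdot2^{-L}$. Fix such values $g_\sigma$.

Against any opponent, the value $X$ reached is the endpoint of a martingale with symmetric steps. It satisfies
$$\mathbb EX=0,\qquad 2^{-8}\le\mathbb EX^2\le16,\qquad\Pr[|X|\ge y]\le2e^{-y^2/32}.$$
The last bound gives $\mathbb EX^4\le2^{12}$. By Hölder's inequality,
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge2^{-18}=4\theta.$$
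Hence $2\theta\le\mathbb E\max(X,0)\le\theta+4\sqrt{\Pr[X\ge\theta]}$, and so $\Pr[X\ge\theta]\ge2^{-44}$.

*The second half.* Call a child *bad* if its value is below $2^{-45(k-1)}$. Fix a first half with $X\ge\theta$. The children extending it are bad independently, each with probability at most $2\eta+3\cdot2^{-L}\le2^{-12}$.

At a position in the second half, let $Y$ be the largest probability with which the opponent can reach a bad child. We track $\lambda^{-1}\ln\mathbb Ee^{\lambda Y}$ from the last move upward. We start with $\lambda=12\ln2$, where this quantity is at most $1/12$.

- At a move of player $1$, $Y$ is the average of two independent variables. The same bound then holds with $\lambda$ doubled.
- At a move of the opponent, $Y$ is the maximum of two variables. The bound grows by at most $(\ln2)/\lambda$.

The moves alternate, so the total growth is at most $1/6$. At the top we obtain the bound $1/4$ with $\lambda=2^L\cdot12\ln2$. Therefore $\Pr[Y\ge1/2]\le8^{-2^L}$.

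Except with probability $2^{-L}$, we thus have $Y<1/2$ for every first half with $X\ge\theta$. Combining the two halves gives $\mathrm{val}_1(f)\ge2^{-44}\cdot\frac12\cdot2^{-45(k-1)}$. ∎

### 10.2 Proof of Theorem 2.1 and Corollary 2.2

Choose $k=k(n)\le n$ tending to infinity with $2^{-45k-3}\ge\epsilon(n)$ for all large $n$. For each $n$ and $z\in\{0,1\}^n$, independently draw a uniform bit $b_z$ and a tree $f_z\sim\mu_{b_z}$ of height $k(n)$.

**The oracle.** The oracle $\mathcal O$ stores the values $k(n)$ and the leaf labels of all the trees. Queries to the trees for parameter $n$ have length greater than $n$.

In addition, $\mathcal O$ answers whether a given circuit $C$ with $\mathcal O$-gates is satisfiable, provided that the query is padded to length $|C|^2$. This is well defined because the queries made by $C$ are shorter. By the relativized Cook–Levin theorem, $\mathsf P^{\mathcal O}=\mathsf{NP}^{\mathcal O}$.

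Fix all trees with parameter other than $n$. A satisfiability query of length $l$ is an OR of $2^{O(l)}$ ANDs of answers, or negated answers, to queries of length at most $\sqrt l$. The answers to queries of length at most $n$ are constants. It follows that an $\mathcal O$-circuit of size $n^c$ on a fixed input is computed from the leaves by a circuit of size $2^{n^{O(1)}}$ whose depth depends only on $c$.

**Claim 10.2.** *With probability one, for every $c$ and all large $n$, no $\mathcal O$-circuit of size $n^c$ computes $b_z$ on $3/4$ of the strings $z\in\{0,1\}^n$.*

*Proof.* Choose a random set $S$ of $n^{c+2}$ strings $z$, and fix the trees outside $S$. For $b\in\{0,1\}^S$, let $E_b$ be the event that some circuit of size $n^c$ agrees with $b$ on $2/3$ of $S$. This event is computed from the leaves in constant depth and size $2^{n^{O(1)}}$.

Condition on the types at a large constant height, and apply Theorem 2.3 to the subtrees at that height. There are at most $2^{n^{16}}$ of them. We find that changing the root types on $S$ from $b$ to all zeros changes $\Pr[E_b]$ by at most $n^{-2}$.

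After this change, the trees are independent of $b$. Hoeffding's inequality and a union bound over the at most $2^{n^{c+1}}$ circuits show that $\Pr[E_b]$ is then negligible for uniform $b$.

A circuit that is correct on $3/4$ of all strings is correct on $2/3$ of $S$ with probability at least $1/2$. So such a circuit exists with probability $O(n^{-2})$. The Borel–Cantelli lemma finishes the proof. ∎

By Lemma 10.1 and the Borel–Cantelli lemma, with probability one we also have $\mathrm{val}_{b_z}(f_z)\ge2^{-45k}$ for all large $n$ and all $z$. Fix an oracle with both properties.

**The protocol.** A missing bit is read as $0$.

1. Bob sends a uniform $z\in\{0,1\}^n$.
2. Alice sends a uniform bit $\sigma$. She becomes player $\sigma$, and Bob becomes player $1-\sigma$.
3. They play the game $f_z$ with uniformly random moves.
4. The winner sends a uniform bit, which is the output.

The output of an honest execution is uniform.

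Suppose that Bob cheats. Honest Alice chooses $\sigma=b_z$ with probability $1/2$, so she wins with probability at least $2^{-45k}/2$.

Suppose that Alice cheats with a polynomial-size circuit. By Claim 10.2, for each setting of her coins she chooses $\sigma\ne b_z$ with probability at least $1/4$. Honest Bob is then player $b_z$, so he wins with probability at least $2^{-45k}/4$.

Steps 1–3 therefore form the game required by Corollary 2.2. When the honest party wins, the output is uniform. Each output thus has probability at least $2^{-45k-3}\ge\epsilon(n)$, which proves Theorem 2.1. ∎

## References

[AIK22] S. Aaronson, D. Ingram, and W. Kretschmer. "The Acrobatics of BQP". CCC 2022.

[BDKU20] S. Biswas, Y. Dong, G. Kamath, and J. Ullman. "CoinPress: Practical Private Mean and Covariance Estimation". NeurIPS 2020.

[BHT18] I. Berman, I. Haitner, and A. Tentes. "Coin Flipping of Any Constant Bias Implies One-Way Functions". *J. ACM*, 2018. Preliminary version in STOC 2014. arXiv:2105.01400.

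[Blu81] M. Blum. "Coin Flipping by Telephone". CRYPTO 1981.

[BV97] E. Bernstein and U. Vazirani. "Quantum Complexity Theory". *SIAM J. Comput.*, 1997.

[CHKT26] S. Chakraborty, J. Hulett, D. Khurana, and K. Tomer. "Non-Trivial Zero-Knowledge Implies One-Way Functions". arXiv:2602.17651.

[CLV26] R. Chatterjee, Y. Li, and P. N. Vasudevan. "Weak Zero-Knowledge and One-Way Functions". arXiv:2602.16156.

[Hås14] J. Håstad. "On the Correlation of Parity and Small-Depth Circuits". *SIAM J. Comput.*, 2014.

[HN23] S. Hirahara and M. Nanashima. "Learning in Pessiland via Inductive Inference". ECCC TR23-100.

[HN25] S. Hirahara and M. Nanashima. "Complexity-Theoretic Universal Inductive Inference". ECCC TR25-092.

[HN26] S. Hirahara and M. Nanashima. "A Sharp Characterization of Pessiland". ECCC TR26-052.

[HO11] I. Haitner and E. Omri. "Coin Flipping with Constant Bias Implies One-Way Functions". FOCS 2011.

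[IL89] R. Impagliazzo and M. Luby. "One-way Functions are Essential for Complexity Based Cryptography". FOCS 1989.

[IL90] R. Impagliazzo and L. A. Levin. "No Better Ways to Generate Hard NP Instances than Picking Uniformly at Random". FOCS 1990.

[Imp95] R. Impagliazzo. "A Personal View of Average-Case Complexity". Structure in Complexity Theory, 1995.

[JK17] S. Jeffery and S. Kimmel. "Quantum Algorithms for Graph Connectivity and Formula Evaluation". *Quantum*, 2017. arXiv:1704.00765.

[KQST23] W. Kretschmer, L. Qian, M. Sinha, and A. Tal. "Quantum Cryptography in Algorithmica". STOC 2023.

[MPS10] H. K. Maji, M. Prabhakaran, and A. Sahai. "On the Computational Complexity of Coin Flipping". FOCS 2010.

[NW94] N. Nisan and A. Wigderson. "Hardness vs Randomness". *J. Comput. Syst. Sci.*, 1994.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[Ros19] B. Rossman. "Criticality of Regular Formulas". CCC 2019.

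[RT19] R. Raz and A. Tal. "Oracle Separation of BQP and PH". STOC 2019.

[Tal17] A. Tal. "Tight Bounds on the Fourier Spectrum of AC⁰". CCC 2017.

[Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[ZKH12] B. Zhan, S. Kimmel, and A. Hassidim. "Super-Polynomial Quantum Speed-ups for Boolean Evaluation Trees with Hidden Structure". ITCS 2012. arXiv:1101.0796.
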